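# Optimal Ratios for Adaptive Influence Maximization with Limited Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign that can contact only a few users of a social network may recruit them as agents and then give discounts to their neighbors. Feng et al. introduced an adaptive version of this problem, with a budget $B_1$ for agents, a budget $B_2$ for neighbors, uncertain acceptance and independent cascade diffusion. Their main guarantee tends to $1-e^{-(1-1/e)}\approx0.469$ as $B_1$ grows. It is measured against policies that give each agent's neighbors one batch of discounts within a prescribed quota.

We raise the ratio to $1-1/e-\varepsilon\approx0.632$ for every fixed set of discount rates, bounded $B_2/B_1$ and large $B_1$. The comparison is with the best of all adaptive policies, and both budgets hold on every run. If the nonzero probabilities of the agents' acceptance thresholds are bounded below, the result holds for all budgets. The same ratio is achieved with a single shared budget. For arbitrary discount rates and arbitrary $B_2/B_1$, we obtain $1-e^{-(1-1/e)}-\varepsilon$ against all adaptive policies when both budgets are large. Each of these constants is optimal in its regime unless NP = RP.

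## 1 Introduction

Influence maximization asks which users should receive a product so that word of mouth carries it as far as possible [2]. A company can rarely approach whomever it likes. It knows some customers, and it reaches better connected people through them [4].

Feng et al. [1] studied this situation adaptively. Accessible users are probed with discounts, and those who accept make their neighbors reachable. Discounts given to these neighbors start cascades, which are observed before later decisions. For discrete discounts, Theorem 4 of [1] states the ratio
$$1-\exp\Big(-\frac{B_1-1}{B_1}\Big(1-\frac1e\Big)\Big)<0.469. \tag{1}$$
To our knowledge this bound has not been improved.

The optimization problem of [1], called AIM, constrains the total spent in each stage. The policies behind (1), including the benchmark, also follow a *quota protocol*: each agent is used once, for one batch of discounts with a prescribed share of $B_2$. We remove this restriction from both the policy and the benchmark. Three difficulties arise.

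**Uneven neighborhoods.** One agent may deserve most of $B_2$. Quota policies then obtain a vanishing fraction of the optimum (Example 1 in the supplement).

**Unfinished neighborhoods.** Optimizing each batch exactly is not enough. A greedy policy that never returns to an agent can get only half of the quota optimum (Example 2).

**Two hard budgets.** An optimal policy may interleave many agents and divide $B_2$ among them according to the cascades it sees. We must compete with it without exhausting either budget early.

Our policy puts a price on each budget and repeatedly runs a short adaptive plan, within one neighborhood, that is profitable at those prices. The contributions are as follows.

- **Main result.** For fixed discount rates and bounded $B_2/B_1$, we obtain the ratio $1-1/e-\varepsilon$ against all adaptive policies (Theorem 4). It holds for large $B_1$, and for every budget under a lower bound on the nonzero threshold probabilities. The experimental setting of [1] satisfies these assumptions.
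- The same holds when the two stages share one budget, a case left for future work in [1].
- With no restriction on the discount rates or on $B_2/B_1$, we obtain $1-e^{-(1-1/e)}-\varepsilon$ against all adaptive policies for large budgets (Theorem 3). No quota policy has a constant ratio against this benchmark.
- Both constants are optimal (Theorem 1). In particular, the limit $0.469$ in (1) cannot be improved without an assumption such as bounded $B_2/B_1$.
- If the quota protocol must be kept, bounded quotas permit the ratio $(B_1-1)/(2B_1-1)$, which exceeds (1) for every $B_1>1$ (Theorem 5).

The results are theoretical. The running time in Theorem 4 is polynomial, but its exponent depends on $\varepsilon$ and the fixed parameters.

Section 2 discusses earlier work. Sections 3 and 4 define the model and the problem, Section 5 gives its structural properties, and Section 6 presents the policies. Section 7 concludes. The examples and all proofs are in the supplementary material.

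## 2 Related Work

Kempe et al. [2] proved the ratio $1-1/e-\varepsilon$ for non-adaptive influence maximization. Golovin and Krause [3] extended the greedy analysis to policies that observe each cascade, and Lemma 2 below is their concatenation argument. Yuan and Tang [8] used ascending probes to handle unknown acceptance thresholds, as [1] does and as we do. Tang and Yuan [9] showed that adaptive viral marketing is policywise submodular. Lemma 1 is a version of that property for interleaved offers.

Seeman and Singer [4] introduced adaptive seeding, in which agents are chosen all at once and their neighbors then appear at random. Badanidiyuru et al. [5] obtained $(1-1/e)^2$ for that problem, and $1-1/e-\varepsilon$ for its deterministic single-budget case. We borrow their idea of cutting a neighborhood into short blocks and paying for the agent once per block. Rubinstein et al. [6] proved that the deterministic problem with knapsack costs is hard to approximate beyond $1-e^{-(1-1/e)}$; see also [7]. That barrier is theirs, and Theorem 1 verifies it for AIM.

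The balancing of budgets follows the multiplicative updates of Azar and Gamzu [10] for non-adaptive packing constraints. Our look-ahead is the sparse sampling method of Kearns et al. [11]. Our threshold planner is an adaptive counterpart of the return-on-investment greedy of Jin et al. [12]. Theorem 5 adapts the classical greedy analysis for matroids [15], [16].

Unlike [4]–[7], we compete with an optimum that observes cascades and uses them both to recruit agents and to divide the second budget. Unlike [1], we place no quota on that optimum.

## 3 Model

The network is a directed graph $G=(V,E)$ with $n$ users. The accessible users form a set $X$. For $x\in X$, let $R_x$ be the set of neighbors of $x$ outside $X$. These sets may overlap, and we assume that at least one is nonempty.

Discounts come from a finite set $D\subset(0,1]$ with $1\in D$, and $d_0=\min D$. Each user $u$ has an independent hidden threshold $\theta_u\in D$ with known distribution $\Pr[\theta_u\le d]=p_u(d)$. The user accepts exactly the discounts $d\ge\theta_u$.

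**Seeding.** There are two kinds of moves.

- A *probe* $(x,d)$, with $x\in X$, is free if refused. If accepted, it costs $d$ and makes $x$ an agent. It starts no cascade.
- An *offer* $(v,d)$ requires $v\in R_x$ for some agent $x$. It costs $d$ whatever the answer. If accepted, $v$ becomes influenced.

As in the action sets $L\subseteq R\times D$ of [1], a user may receive several offers, each of which is paid for.

**Diffusion.** Each edge is independently live with a known probability. Every user reachable from an influenced user along live edges becomes influenced. After an offer, the policy sees the answer and the states of the edges leaving influenced users.

It is convenient to encode the answers to offers as edges. For each $v\in\bigcup_xR_x$ and $d\in D$, add a node $(v,d)$. Give it a sure edge to the node of $v$ with the next smaller discount, if there is one. Also give it an edge to $v$ that is live with probability $\Pr[\theta_v=d\mid\theta_v\ge d]$, taken to be $1$ if the condition is null. The least $d$ whose edge to $v$ is live has the law of $\theta_v$.

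An offer is now a seed in this extended graph $\hat G$. We let all policies see the edges leaving active nodes of $\hat G$. This can only help the benchmark, and our policies do not use the extra information.

**Definition 1 (State).** The state is the set $W$ of active nodes of $\hat G$. Its value is $f(W)=|W\cap V|$, and a *gain* is an increase in $f$. The expected gain of offer $o$ at $W$ is $\Delta(o\mid W)$.

The state is determined by the offers made and the users influenced. Edges leaving nodes outside $W$ are unexplored, so the future is an independent cascade process on $\hat G-W$. Deleting nodes only reduces reachability. Hence
$$W\subseteq W'\quad\Longrightarrow\quad\Delta(o\mid W')\le\Delta(o\mid W), \tag{2}$$
and the same holds for the expected gain of any fixed set of offers.

## 4 Problem Formulation

A policy chooses each move from its past observations, possibly at random. The problem is
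$$\text{AIM:}\qquad\max\ \mathbb E f(W_{\rm final})\quad\text{s.t.}\quad\sum_{\text{accepted probes}}d\le B_1,\qquad\sum_{\text{offers}}d\le B_2,$$
where both constraints must hold on every run. Its optimum is $\mathrm{OPT}$. Taking $c_v$ to be the largest discount offered to $v$ shows that every such policy meets the constraints of AIM as written in [1].

In the *shared-budget* version, the two sums together are at most $B$. We assume $B_1,B_2\ge1$, or $B\ge2$, so that $\mathrm{OPT}\ge1$.

A *quota policy* makes one batch of offers to $R_x$ when $x$ is recruited, with no observation inside the batch. The cost of the batch is limited by a quota. This quota depends only on $x$ in the model and proofs of [1], and is $(B_2/B_1)d$ for an accepted discount $d$ in its pseudocode. Under either reading, feasible quota policies are policies for AIM. A ratio against $\mathrm{OPT}$ therefore also holds against the benchmark of (1).

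Polynomial time means polynomial in $n$, $|D|$, $1/d_0$ and the budgets, with unit-cost arithmetic. All influence values are estimated by sampling, and our bounds include the sampling error.

## 5 Properties of AIM

### 5.1 Hardness

**Theorem 1.** Unless NP = RP, no randomized polynomial-time policy has either of the following ratios for any constant $\varepsilon>0$:

1. $1-1/e+\varepsilon$, with $B_1=B_2$ or with a shared budget;
2. $1-e^{-(1-1/e)}+\varepsilon$, with $B_2=B_1^2$.

This holds even for $D=\{1\}$, deterministic edges and budgets above any fixed constant. With two budgets, it also holds against the best quota policy.

### 5.2 Relaxation Analysis

Fix the thresholds of the users in $X$. Let $r(W)$ be the best expected gain of a policy that starts at $W$ with no agents and full budgets, and that knows these thresholds. Then $r(\emptyset)\ge1$, and $\mathrm{OPT}$ is at most the average of $r(\emptyset)$ over the thresholds.

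The first lemma separates some of a policy's offers from the others.

**Lemma 1 (Simulation).** Let $W\subseteq W'$. Suppose a policy started at $W'$ declares each offer marked or unmarked before making it. There is a randomized policy started at $W$ whose sequence of offers has the law of the marked sequence, and whose expected gain is at least that of the marked offers. In particular, $r(W')\le r(W)$.

**Lemma 2 (Replay).** Let $\pi$ and $\pi'$ start at the same state. After $\pi$ stops, one can adaptively make exactly the offers that $\pi'$ would have made alone on the same realization. The gain of $\pi'$ alone is at most the gain of $\pi$ plus the gain of this replay. In particular, if $\pi$ starts at $\emptyset$ and stops at $W$, then
$$r(\emptyset)\le\mathbb E[f(W)+r(W)].$$

**Definition 2 (Plan).** A plan for $x$ at $W$ is a possibly randomized policy that starts at $W$ and only makes offers to $R_x$. Write $F(P)$ for its expected gain and $C(P)$ for its expected cost. An *$H$-plan* costs at most $H$ on every run.

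Fix an integer $m\ge10$ and put
$$\delta=\frac1m,\qquad H=1+\frac{B_2}{\delta B_1},\qquad M=\frac{B_2}{d_0},\qquad\frac1\zeta=\Big\lceil\frac{2B_1(M+1)}{d_0\delta}\Big\rceil .$$

If no short plan is profitable at given prices, those prices bound the value of every policy.

**Lemma 3 (Price bound).** Let $\gamma,\lambda,\mu,\xi\ge0$. Suppose that
$$\gamma F(P)\le\lambda\theta_x+\mu C(P)+\xi$$
for every $x\in X$ and every $H$-plan $P$ for $x$ at $W$. Then
$$\gamma\,r(W)\le(1+\delta)\lambda B_1+\mu B_2+M\xi .$$

## 6 Adaptive Influence Maximization

### 6.1 Seeding Strategy

**Definition 3 (Planner).** Given $x$, $W$ and a price $\mu\in(0,n]$, a *$\gamma$-planner* supplies a plan $P_{x,\mu}$ for $x$ at $W$. This plan costs at most $\delta^2B_2$ on every run, and
$$F(P_{x,\mu})-\mu C(P_{x,\mu})\ \ge\ \gamma F(P)-\mu C(P)-\zeta \tag{3}$$
for every $H$-plan $P$ for $x$ at $W$.

We call the left side of (3) the *surplus*. In Algorithm 1, $u_i$ is the fraction of budget $i$ charged so far. An agent is paid only once, but is charged in $u_1$ each time it is used.

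**Algorithm 1: The price policy**

Start with $u_1=u_2=0$. While $\max(u_1,u_2)\le1-\delta^2$, perform the following round.

1. Set $w_i=e^{u_i/\delta}/(e^{u_1/\delta}+e^{u_2/\delta})$ for $i=1,2$.
2. For each level $\rho\in\{\zeta,2\zeta,\dots,n\}$, define the prices $\lambda=\rho w_1/B_1$ and $\mu=\rho w_2/B_2$. For each $x\in X$, let $\hat\Pi_{x,\rho}$ be the average of $\text{gain}-\mu\cdot\text{cost}$ over $n^6/\zeta^4$ simulated runs of $P_{x,\mu}$.
3. Scan the pairs $(\rho,x)$ in decreasing order of $\rho$. Select the first with $\lambda\theta_x\le\hat\Pi_{x,\rho}$.
4. Run $P_{x,\mu}$. Add $\theta_x/B_1$ to $u_1$, and add the realized cost divided by $B_2$ to $u_2$.

If no pair is selected, the round is idle: its level is $\rho=0$, and we only add $1/B_1$ to $u_1$.

Step 3 needs no advance knowledge of $\theta_x$. If $x$ is not yet an agent, probe it at the discounts $d$ with $\lambda d\le\hat\Pi_{x,\rho}$, in increasing order, stopping at the first acceptance. There is an acceptance exactly when the test holds, and it occurs at $d=\theta_x$. From then on $\theta_x$ is known.

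**Theorem 2.** Let $B_1,B_2\ge2\delta^{-4}$ and $\gamma\in[1/2,1]$. With a $\gamma$-planner, Algorithm 1 respects both budgets on every run, uses polynomially many runs of plans, and has expected spread at least
$$(1-e^{-\gamma}-6\delta)\,\mathrm{OPT}.$$
This remains true if the optimum knows the thresholds of $X$.

### 6.2 Arbitrary Discount Rates and Budget Ratios

The *density* of an offer is its expected gain divided by its cost. The *threshold plan* repeatedly estimates the densities of all offers to $R_x$ and makes the offer with the largest estimate. It stops when that estimate is at most $\mu$, or when it has spent at least $H/\delta$.

**Lemma 4.** If $B_1,B_2\ge2\delta^{-4}$, threshold plans with polynomially many samples form a $\gamma$-planner with $\gamma=(1-1/e)/(1+\delta)$.

Since $\gamma\ge1-1/e-\delta$, Theorem 2 gives the following result.

**Theorem 3.** For arbitrary $D$ and all $B_1,B_2\ge2\delta^{-4}$, a randomized polynomial-time policy has ratio $1-e^{-(1-1/e)}-7\delta$ against $\mathrm{OPT}$.

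### 6.3 Fixed Discount Rates

An $H$-plan makes at most $H/d_0$ offers. When this number is constant, a nearly optimal adaptive plan can be computed.

**Lemma 5 (Sparse sampling, after [11]).** Consider a Markov decision process with horizon $K$, at most $A$ actions per state, rewards in $[-n,n]$ and transitions that can be sampled. For any $z\in(0,1)$, a randomized policy using $(AKn/z)^{O(K)}$ samples and operations has expected reward within $z$ of the optimum.

**Theorem 4 (Main theorem).** Fix $D$, $\beta>0$ and $\varepsilon>0$. There are a constant $B^*$ and a randomized polynomial-time policy with expected spread at least
$$(1-1/e-\varepsilon)\,\mathrm{OPT}$$
in each of the following cases:

1. two budgets with $B_2\le\beta B_1$ and $B_1\ge B^*$;
2. a shared budget $B\ge B^*$.

Suppose in addition that every nonzero probability $\Pr[\theta_x=d]$, for $x\in X$, is at least a fixed $\eta>0$. Then the conditions $B_1\ge B^*$ and $B\ge B^*$ can be dropped.

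The experiments of [1] use discounts in $\{0.1,\dots,1\}$, the ratio $B_2/B_1=4$, and the acceptance functions $c^2$, $c$ and $2c-c^2$. Theorem 4 covers this setting at every budget, with $\eta=0.01$.

### 6.4 Keeping the Quotas

Finally, suppose that the protocol of [1] is mandatory. Each $x$ has a known quota $q_x$, and the second budget is enforced through these quotas. Let $\mathrm{OPT}_q$ be the value of the best quota policy.

**Theorem 5.** If $\max_xq_x/d_0$ is bounded by a constant and $B_1>1$, then for every $\varepsilon>0$ a randomized polynomial-time quota policy has expected spread at least
$$\frac{B_1-1}{2B_1-1}\,\mathrm{OPT}_q-\varepsilon .$$

With $s=(B_1-1)/B_1$, this ratio is $1-1/(1+s)$. It exceeds (1), because $e^{1-1/e}<2$ and convexity give $e^{(1-1/e)s}<1+s$ for $0<s\le1$.

## 7 Conclusion and Future Work

For large budgets, the approximation threshold of AIM is $1-1/e$ when the discount rates are fixed and the budgets are either shared or have bounded ratio $B_2/B_1$. Without these restrictions it is $1-e^{-(1-1/e)}$. One price-based policy attains both thresholds.

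We have not determined the threshold for small budgets outside the conditions of Theorem 4. We also do not know whether $1-1/e$ is attainable within the quota protocol when the quotas are bounded.

# Supplementary Material

## S1 Seeding Examples

In both examples $D=\{1\}$, all edges are live, every quota is $1$, and $L$ is large.

**Example 1.** Let $B_1=B_2=k$. The only accessible user has $k$ neighbors, each with $L$ private followers. A quota policy reaches $L+1$ users, whereas $\mathrm{OPT}=k(L+1)$.

**Example 2.** Let $B_1=B_2=2k$, and take $k$ copies of the following network. User $x\in X$ has neighbors $a$ and $b$, and user $y\in X$ has neighbor $c$. Users $a$ and $c$ share $L$ followers, $a$ has one further follower, and $b$ has $L$ private followers.

The greedy policy with optimal batches first seeds every $a$, and then every $c$. It reaches $k(L+3)$ users. The quota policy that seeds every $b$ and $c$ reaches $k(2L+2)$, so the ratio tends to $1/2$.

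The same happens with continuous second-stage discounts and $p_v(d)=d$. For $k\ge2$, this contradicts the bound $1-e^{-(B_1-1)/B_1}$ stated in Theorem 2 of [1] for exact second-stage optimization. The argument there omits the value left among the neighbors of used agents. We use no result of [1], and we compare with (1) as stated.

## S2 Missing Proofs

### S2.1 Proof of Theorem 1

We use Feige's theorem [13] in the form stated in [14, Section 2]. For fixed $c_0,\varepsilon'>0$, it is NP-hard to distinguish the following cases for a family $\mathcal S$ of subsets of $U$ and an integer $k$:

- YES: some $k$ sets cover $U$.
- NO: for every $\ell\le c_0k$, any $\ell$ sets cover at most a fraction $1-(1-1/k)^\ell+\varepsilon'$ of $U$.

We may assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the problem. Given $\sigma>0$, take $e^{-c_0}\le\sigma$, $\varepsilon'=\sigma/2$ and $k$ large. In the NO case, any $\ell$ sets then cover at most a fraction $1-e^{-\ell/k}+\sigma$, for every $\ell\ge0$.

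Let $Q=\lceil k^2/\sigma\rceil$, $D=\{1\}$ and $X=\{x_S:S\in\mathcal S\}$. All edges below are live.

*Part 1.* Give $x_S$ one neighbor, which points to $Q$ copies of each element of $S$. The copies of an element are shared by all sets. Set $B_1=B_2=k$, or $B=2k$. At most $k$ neighbors can be seeded, and any $k$ can be. The optimum is at least $Q|U|$ in the YES case. In the NO case every run has value at most $(1-1/e+2\sigma)Q|U|$.

*Part 2.* Create $Q$ copies of each pair in $U\times U$. Give $x_S$ a neighbor $v_{S,T}$ for each $T\in\mathcal S$, pointing to all copies of the pairs in $S\times T$. Set $B_1=k$ and $B_2=k^2$. In the YES case, $k$ agents with $k$ offers each reach all $Q|U|^2$ copies.

In the NO case, consider a run that makes $b_S$ offers through $x_S$. For $u\in U$, the fraction of pairs $(u,\cdot)$ reached is at most
$$1-\exp\Big(-\sum_{S\ni u}b_S/k\Big)+\sigma .$$
Keep each $S$ independently with probability $1-e^{-b_S/k}$, and let $N$ be the number kept. The display is $\sigma$ plus the probability that a kept set contains $u$. Averaging over $u$ and applying the NO bound again, the fraction of all pairs reached is at most
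$$\mathbb E[1-e^{-N/k}]+2\sigma\le1-e^{-\mathbb EN/k}+2\sigma .$$
At most $k$ of the $b_S$ are nonzero, and their sum is at most $k^2$. Concavity gives $\mathbb EN\le k(1-1/e)$. Including the seeds, the run has value at most $(1-e^{-(1-1/e)}+3\sigma)Q|U|^2$.

In either part take $\sigma=\varepsilon/6$. No run has value above twice the stated YES value. A policy with the stated ratio would therefore exceed the NO bound with constant probability on YES instances, and never on NO instances. This gives NP = RP. With two budgets, the YES solutions obey the quota $B_2/B_1$. ∎

### S2.2 Proof of Lemma 1

Let $\phi$ be the true states of the edges of $\hat G-W$, and privately draw an independent copy $\phi'$. Simulate the given policy on $\hat G-W'$, making only its marked offers in reality. When a node first becomes active in the simulation, read its outgoing edges from $\phi$ if the current offer is marked, and from $\phi'$ otherwise.

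The edges leaving each node are read at most once. The choice of copy depends only on what was read earlier and on the policy's coins. Thus the simulation has the law of the given policy.

A node activated in the simulation during a marked offer is joined to that offer by a $\phi$-live path outside $W'$. It is therefore really active once the offer has been made. Its outgoing edges have then been observed, so the simulation can be carried out.

These nodes lie outside $W$ and are distinct for distinct offers. The total real gain is thus at least the simulated gain of the marked offers.

For the last claim, mark every offer and recruit the same agents as the simulated policy. ∎

### S2.3 Proof of Lemma 2

Run $\pi'$ from its beginning, making its offers and showing it only what it would have seen alone. Every node it would have activated is really active at that point, so the required edge states are known. The final active set contains the one that $\pi'$ would have produced alone. This proves the inequality between gains.

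Now let $\pi'$ attain $r(\emptyset)$. Conditional on the history of $\pi$, the replay is a policy from $W$ that obeys the full budgets. Its conditional expected gain is at most $r(W)$. ∎

### S2.4 Proof of Lemma 3

Take a policy attaining $r(W)$. When it chooses an offer, assign the offer to a recruited agent $x$ whose set $R_x$ contains the recipient. Cut the offers assigned to each agent into consecutive *pieces*, starting a new piece whenever the next offer would take the current one above cost $H$.

Every piece other than the last of its agent costs more than $H-1$. There are at most $B_2/(H-1)=\delta B_1$ such pieces. The thresholds of the recruited agents sum to at most $B_1$, and each is at most $1$. Hence, on every run,
$$\sum_{\text{pieces}}\theta_{\text{agent of the piece}}\le(1+\delta)B_1 .$$
There are at most $M$ pieces, and their total cost is at most $B_2$.

Fix $x$ and $j$. Condition on a history in which the first offer of the $j$th piece of $x$ has just been chosen but not yet made. The current state contains $W$. Mark the offers of this piece; membership is known before each offer is made.

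Lemma 1 gives an $H$-plan for $x$ at $W$ with the piece's conditional expected cost and at least its conditional expected gain. Applying the hypothesis and averaging over histories,
$$\gamma\,\mathbb E[\text{gain of the piece}]\le(\lambda\theta_x+\xi)\Pr[\text{the piece exists}]+\mu\,\mathbb E[\text{cost of the piece}].$$
Sum over $x$ and $j$, and use the three bounds above. ∎

### S2.5 Proof of Theorem 2

Fix the thresholds of $X$ and write $r_0=r(\emptyset)$. It suffices to prove the ratio against $r_0$.

*Feasibility.* A round raises each $u_i$ by at most $\delta^2$, so $u_1,u_2\le1$ throughout. Actual spending is at most the amount charged. Each round raises $u_1$ by at least $d_0/B_1$, so there are at most $B_1/d_0$ rounds.

*Sampling error.* Let $\xi_t$ be the largest estimation error in round $t$. Each sample lies in $[-n,n]$, so each estimate has expected absolute error at most $\zeta^2/n^2$. There are at most $n^2/\zeta$ estimates. Hence $\mathbb E\xi_t\le\zeta$, conditional on any history before the round.

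*One round.* Let round $t$ start at $W_t$ and have level $\rho_t$ and gain $g_t$. Let $h_1,h_2$ be its increments of $u_1,u_2$, and put $c_t=w_1h_1+w_2h_2\le1$. Write $\mathbb E_t$ for expectation given the earlier history and this round's estimates.

If $x$ is selected, then $\rho_tc_t=\lambda\theta_x+\mu\cdot\text{cost}$. The selection test gives
$$\mathbb E_tg_t\ge\rho_t\,\mathbb E_tc_t-\xi_t .$$
This also holds in an idle round.

If $\rho_t<n$, every $x$ failed the test at level $\rho_t+\zeta$. By (3), the prices of that level satisfy the hypothesis of Lemma 3 with $\xi=\xi_t+\zeta$. Therefore
$$\gamma r(W_t)\le(1+\delta)(\rho_t+\zeta)+M(\xi_t+\zeta).$$
If $\rho_t=n$, the same bound follows from $r(W_t)\le n$. Combining the two displays,
$$\mathbb E_tg_t\ge\frac{\gamma}{1+\delta}\,r(W_t)\,\mathbb E_tc_t-(M+1)(\xi_t+\zeta). \tag{4}$$
By the choice of $\zeta$, the last term has expected sum at most $\delta$ over all rounds.

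*Balancing the budgets.* Define
$$s=\delta\ln\frac{e^{u_1/\delta}+e^{u_2/\delta}}2 .$$
Initially $s=0$. At termination,
$$s\ge\max(u_1,u_2)-\delta\ln2>1-\delta^2-\delta\ln2\ge1-\delta .$$
A round increases $s$ by $\delta\ln\sum_iw_ie^{h_i/\delta}$, which lies in $[0,\delta^2]$. Since $h_i/\delta\le\delta$, this increment is also at most
$$\delta\sum_iw_i(e^{h_i/\delta}-1)\le(1+\delta)c_t .$$

For $j=1,\dots,m-1$, let phase $j$ consist of the rounds that begin with $s\in[(j-1)\delta,j\delta)$. Each phase raises $s$ by at least $\delta-\delta^2$. Thus, on every run,
$$\sum_{t\in\text{phase }j}c_t\ge\frac{\delta(1-\delta)}{1+\delta}. \tag{5}$$

*The recurrence.* Let $W^j$ be the state at the end of phase $j$. Put $f_j=\mathbb Ef(W^j)$, with $f_0=0$. By Lemma 1, $r(W_t)\ge r(W^j)$ throughout phase $j$. By Lemma 2, $\mathbb Er(W^j)\ge r_0-f_j$.

Membership of a round in a phase is known when the round begins. We may therefore sum (4) over the phase, take expectations and apply (5). This gives
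$$f_j-f_{j-1}\ge\kappa\delta\,(r_0-f_j)-e_j,\qquad\kappa=\frac{\gamma(1-\delta)}{(1+\delta)^2},$$
where $e_j\ge0$ and $\sum_je_j\le\delta$. Iterating,
$$r_0-f_{m-1}\le(1+\kappa\delta)^{-(m-1)}r_0+\delta .$$
Finally,
$$(m-1)\ln(1+\kappa\delta)\ge(1-\delta)(1-\delta/2)\kappa\ge\gamma-5\delta\ge0 .$$
Since $e^{-(\gamma-5\delta)}\le e^{-\gamma}+5\delta$ and $r_0\ge1$, we obtain $f_{m-1}\ge(1-e^{-\gamma}-6\delta)r_0$. ∎

### S2.6 Proof of Lemma 4

The threshold plan costs at most
$$\frac H\delta+1=1+\frac1\delta+\frac{B_2}{\delta^2B_1}\le\delta^2B_2 .$$

Let $a_i$ be the largest estimated density at step $i$, and let $b_i\le1$ be the cost of the offer made at that step. Let $\mathcal E$ be the sum, over steps, of the largest estimation error. There are polynomially many estimates, each an average of samples in $[0,n/d_0]$. Polynomially many samples therefore ensure
$$\mathbb E\mathcal E\le z:=\zeta/(H+2).$$

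Fix $\tau\ge\mu$. Cut the run just before the first step with $a_i\le\tau$, if there is one. Let $A_\tau=\sum a_ib_i$, summed over the offers of this shortened run. Its expected gain is at most $\mathbb EA_\tau+z$.

Let $\bar a$ be the largest true density of an offer to $R_x$ when the shortened run ends. There are two cases.

- If it ends at an estimate $a_i\le\tau$, then $\bar a\le\tau+\mathcal E$.
- Otherwise it has spent at least $H/\delta$. By (2), $\bar a\le a_i+\mathcal E$ for each offer made. Averaging with weights $b_i$ gives $\bar a\le\delta A_\tau/H+\mathcal E$.

Now replay an arbitrary $H$-plan $P$. By (2), each replayed offer has conditional expected gain at most $\bar a$ times its cost. In both cases,
$$\bar a\cdot\operatorname{cost}(P)\le\tau\operatorname{cost}(P)+\delta A_\tau+H\mathcal E .$$
Lemma 2 therefore gives
$$F(P)\le(1+\delta)\,\mathbb EA_\tau+\tau C(P)+(H+1)z. \tag{6}$$

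Integrate (6) over $\tau\in[\mu,e\mu]$ against $\mu\tau^{-2}\,d\tau$. The integral of $1$ is $1-1/e$, and that of $\tau$ is $\mu$. Offer $i$ contributes to $A_\tau$ only if $\tau<a_i$, so
$$\int_\mu^{e\mu}A_\tau\,\frac{\mu}{\tau^2}\,d\tau\le\sum_ia_ib_i\Big(1-\frac\mu{a_i}\Big)=\sum_i(a_i-\mu)b_i .$$
These sums run over the offers of the full threshold plan. The last has expectation at most $\Pi+z$, where $\Pi$ is the plan's surplus. Hence
$$(1-1/e)F(P)\le(1+\delta)(\Pi+z)+\mu C(P)+(H+1)z .$$
Dividing by $1+\delta$ yields $\Pi\ge\gamma F(P)-\mu C(P)-(H+2)z$, which is (3). ∎

### S2.7 Proof of Lemma 5

Let $Q_k(s,a)$ be the optimal value of action $a$ at state $s$ with $k$ steps left. Set $\hat Q_0=0$. Compute $\hat Q_k(s,a)$ recursively as the average of
$$\text{reward}+\max_{a'}\hat Q_{k-1}(s',a')$$
over $N$ sampled transitions $s\to s'$. At each real step, compute fresh estimates and take the action with the largest one.

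One computation involves at most $K(AN)^K$ averages. If the exact $Q_{k-1}$ is used in place of $\hat Q_{k-1}$, each is an average of independent terms in $[-Kn,Kn]$ with mean $Q_k(s,a)$. By Hoeffding's inequality and a union bound, some $N$ polynomial in $A,K,n,1/z$ makes all these averages accurate to $z/(4K^2)$, except with probability $z/(4K^2n)$.

On the good event, the errors add up to at most $z/(4K)$ at the root, so the chosen action loses at most $z/(2K)$. Otherwise it loses at most $2Kn$. The expected loss is at most $z/K$ per step, and hence at most $z$ in total. ∎

### S2.8 Proof of Theorem 4

Assume $\varepsilon<1$. Choose $m\ge\max(10,6/\varepsilon)$, and set $B_0=2\delta^{-4}$ and $B^*=B_0/d_0$.

*Two large budgets.* Suppose $B_1,B_2\ge B_0$. Maximizing $F(P)-\mu C(P)$ over $H$-plans is a Markov decision process. Its state is $W$ together with the cost so far. Its actions are the affordable offers and stopping, and its rewards lie in $[-n,n]$.

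The horizon is at most $(1+\beta/\delta)/d_0$, a constant, and $H\le\delta^2B_2$. Lemma 5 with $z=\zeta$ thus supplies a polynomial-time $1$-planner. Theorem 2 gives the ratio $1-1/e-6\delta$.

*A large shared budget.* Suppose $B\ge B^*$. Define $r$ using the shared constraint. Put $B_1=B_2=B$ in the definitions of $H$, $M$ and $\zeta$, so that $H=1+1/\delta$, and use the same planner.

In Algorithm 1, let both $u_1$ and $u_2$ be the total charge of the two stages divided by $B$, and use the prices $\lambda=\mu=\rho/B$. The proof of Theorem 2 uses only the following facts about the budgets, all of which still hold.

- A round raises $u_1=u_2$ by at least $d_0/B$ and at most $(1+H)/B\le\delta^2$.
- When $x$ is selected, $\rho_tc_t=\lambda\theta_x+\mu\cdot\text{cost}$.
- The hypothesis of Lemma 3 at level $\rho$ implies $\gamma r(W)\le(1+\delta)\rho+M\xi$. Indeed, there are at most $\delta B$ non-final pieces, so the thresholds and costs of all pieces sum to at most $(1+\delta)B$.

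The same ratio follows.

*Large $B_1$ and small $B_2$.* Suppose $B_1\ge B^*$ and $B_2<B_0$. Every policy makes fewer than $B^*$ offers. We can afford to recruit an agent at discount $1$ before each of them, so the first stage imposes no restriction. What remains has constant horizon. Lemma 5 gives value at least $\mathrm{OPT}-\varepsilon\ge(1-\varepsilon)\mathrm{OPT}$.

*Small budgets.* Suppose $B_1<B^*$, or $B<B^*$, and assume the lower bound $\eta$. There are constants $k$ and $K$ such that every run has at most $k$ accepted probes and at most $K$ offers.

An optimal policy need not make a probe that is certain to be refused. Every other probe is accepted with conditional probability at least $\eta$. The expected number of probes is therefore at most $k/\eta$.

Stop this policy when it is about to exceed $\lceil2kK/(\eta\varepsilon)\rceil$ probes. By Markov's inequality, this happens with probability at most $\varepsilon/(2K)$. Any single offer, preceded by one probe at discount $1$, is a feasible policy. By (2), each omitted offer thus has conditional expected gain at most $\mathrm{OPT}$. Stopping loses at most $\varepsilon\,\mathrm{OPT}/2$.

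The truncated problem has constant horizon. Its state consists of $W$, the agents, the refused probes and the remaining budgets, and its transitions can be sampled. Lemma 5 with $z=\varepsilon/2$ gives value at least $(1-\varepsilon)\mathrm{OPT}$. ∎

### S2.9 Proof of Theorem 5

There are polynomially many batches within the quotas. Repeat the following while some user of $X$ is unused and at least one unit of $B_1$ remains.

1. Estimate the expected gain of every batch of every unused $x$. Let $\hat Q_x$ be the largest estimate for $x$.
2. Probe the pairs $(x,d)$ in decreasing order of $\hat Q_x/d$, breaking ties by smaller $d$, until one is accepted.
3. Make the best estimated batch of that agent.

The selected agent maximizes $\hat Q_x/\theta_x$ and is paid $\theta_x$.

Let $A$ be the final set of agents and $W$ the final state. For $x\in A$, let $g_x$ be its estimate when selected. Put
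$$\Gamma=\sum_{x\in A}g_x,\qquad\rho=\min_{x\in A}\frac{g_x}{\theta_x}.$$
Let $\mathcal E$ be the sum, over rounds, of the largest estimation error. Use enough samples that $\mathbb E\mathcal E\le z:=\varepsilon/(n+1)$. Then $\mathbb E\Gamma\le\mathbb Ef(W)+z$.

By (2) for batches, at any state containing $W$ a batch of $x$ has expected gain at most $g_x+\mathcal E$ if $x\in A$, and at most $\rho\theta_x+\mathcal E$ otherwise. Replay an optimal quota policy, and let $O$ be its set of agents. Writing $\theta(S)=\sum_{x\in S}\theta_x$, Lemma 2 gives
$$\mathrm{OPT}_q\le\mathbb Ef(W)+\mathbb E\Big[\sum_{x\in O\cap A}g_x+\rho\,\theta(O\setminus A)\Big]+nz .$$

If $A=X$, the bracket is at most $\Gamma$. Otherwise $\theta(A)>B_1-1\ge\theta(O)-1$, so $\theta(O\setminus A)\le\theta(A\setminus O)+1$. The bracket is then at most
$$\Gamma+\rho\le\frac{B_1}{B_1-1}\,\Gamma .$$
In both cases,
$$\mathrm{OPT}_q\le\frac{2B_1-1}{B_1-1}\big(\mathbb Ef(W)+z\big)+nz .$$
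Rearranging proves the theorem. ∎
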